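# A short proof of optimal rates for regularized Newton methods with a Lepskij-type stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer and Hohage showed that Newton methods regularized by iterated Tikhonov regularization or Landweber iteration converge at optimal order under a Lepskij-type stopping rule, provided the source element and the noise level are small. Their result covers Hölder source conditions of index between 1/2 and the qualification if the derivative is Lipschitz continuous. Under a stronger nonlinearity condition it also covers weaker Hölder and logarithmic source conditions. We give a short, self-contained proof of both parts, in which a single scalar induction serves all cases.

AMS classification scheme numbers: 65J15, 65J20

## 1. Introduction

Let $F:D(F)\subset\mathcal X\to\mathcal Y$ be a Fréchet differentiable operator between Hilbert spaces. We wish to recover a solution $x^\dagger$ of $F(x^\dagger)=y$ from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $\delta>0$ is known. Throughout, $D(F)$ contains a closed ball $B_R(x^\dagger)$, and $T:=F'[x^\dagger]$ is scaled so that $\|T\|\le C_{\rm s}$ with $0<C_{\rm s}<1$.

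Fix $\alpha_0>0$ and $q\in(0,1)$. Starting from $x_0^\delta=x_0$, we consider the iteration

$$x_{n+1}^\delta=x_0+g_{\alpha_n}(A_n^*A_n)A_n^*\big(y^\delta-F(x_n^\delta)+A_n(x_n^\delta-x_0)\big),\qquad A_n:=F'[x_n^\delta],\quad \alpha_n:=\alpha_0q^n. \tag{1}$$

The function $g_\alpha$ is specified through $r_\alpha(\lambda):=1-\lambda g_\alpha(\lambda)$ in one of two ways.

- *$K$-times iterated Tikhonov regularization:* $r_\alpha(\lambda)=(1+\lambda/\alpha)^{-K}$, with qualification $\mu_0=K$.
- *Landweber iteration:* $r_\alpha(\lambda)=(1-\lambda)^k$, with $\mu_0=\infty$. Here $k\in\mathbb N_0$ satisfies $1/\alpha-2\le k\le1/\alpha$, which allows for rounding in the usual relation $\alpha=1/(1+k)$.

The case $K=1$ is the iteratively regularized Gauß-Newton method of Bakushinskii [1]. For the general scheme see Kaltenbacher [7].

Smoothness of the solution is expressed by a source condition

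$$x_0-x^\dagger=\Lambda(T^*T)w,\qquad\|w\|\le\varrho, \tag{2}$$

where $\varrho>0$, and $\Lambda$ is nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$, with $\Lambda(0)=0$. Hölder and logarithmic source conditions of index $\mu\in(0,\infty)$ correspond to

$$\Lambda(t)=t^\mu\qquad\text{and}\qquad\Lambda(t)=\big(-\ln\min\{t,C_{\rm s}^2\}\big)^{-\mu}.$$

The truncation does not affect (2). It only gives a meaning to $\Lambda(\alpha_n)$ for large $\alpha_n$.

Building on Lepskij [10] and Mathé & Pereverzev [12], Bauer & Hohage [2] proposed a stopping rule for (1) which uses neither $\mu$ nor $\varrho$. Their main result, Theorems 3.2 and 4.2 of [2], states that this rule is order optimal for small $\varrho$ and $\delta$ under the conditions on $F$ recalled in sections 3 and 4. Their proof starts from recursive error estimates in the monograph [9]. It continues with five inductions over different ranges of $n$, three of them for a coupled pair of inequalities.

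Several related analyses have appeared since. Bauer, Hohage & Munk [3] proved an oracle inequality which includes random noise. Jin & Tautenhahn [6] studied (1) with the discrepancy principle, using estimates of $r_\alpha(A^*A)-r_\alpha(T^*T)$ which are verified for each linear method. The variational proofs of Kaltenbacher & Hofmann [8] and Hohage & Werner [5] need no such estimates, and [5] includes a Lepskij-type rule. Among the methods (1), however, they cover only $K=1$, and only smoothness up to $\mu=1/2$.

Our proof rests on three observations.

1. The function $r_\alpha$ can be bounded by a power of $(1+\lambda/\alpha)^{-1}$ *before* $A_n$ is compared with $T$. Landweber iteration then needs no perturbation estimates of its own.
2. In the norm $(\|h\|^2+\|Th\|^2/\alpha)^{1/2}$, the stronger nonlinearity condition becomes a Lipschitz condition on $F'/\sqrt\alpha$ at $x^\dagger$, uniformly in $\alpha$. One inequality therefore replaces the coupled pair.
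3. Both parts of the result then lead to the same scalar recursion, which one induction solves on the whole range of $n$.

These devices have precedents. The strategy of dominating the nonlinear terms by the approximation and noise errors up to an a-priori index is that of [2, 3]. The weighted norm is the energy norm of the Tikhonov functional, and a similar combination of errors occurs in [5, 8]. Parameter-dependent norms are used for Newton's method in convex optimization in [11]. Combining qualification bounds with a comparison of regularized operators is familiar from kernel learning, see e.g. [4]. What we add is the resulting short proof of the full result of [2]. It uses only the spectral theorem and the mean value inequality.

Section 2 contains the stopping rule and the induction. The recursion is derived for $\mu\ge1/2$ in section 3 and for weak source conditions in section 4. In section 5 we compare our indices and hypotheses with those of [2].

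## 2. Lepskij stopping rule

We first collect what is needed about the linear methods. For $\lambda\in[0,1]$, $\alpha>0$ and every integer $1\le J\le\mu_0$,

$$0\le\lambda g_\alpha(\lambda)\le1,\qquad\sqrt\lambda\,g_\alpha(\lambda)\le\frac{C_{\rm g}}{\sqrt\alpha},\qquad 0\le r_\alpha(\lambda)\le C_{\rm r}\Big(1+\frac\lambda\alpha\Big)^{-J}, \tag{3}$$

where $C_{\rm r}$ depends only on $J$. The first bound is obvious. With Bernoulli's inequality it gives $\lambda g_\alpha^2\le g_\alpha\le K/\alpha$ for iterated Tikhonov regularization and $\lambda g_\alpha^2\le k\le1/\alpha$ for Landweber iteration. The third bound is trivial for the former method. For the latter it follows from $(1-\lambda)^k\le e^{3-(1+\lambda/\alpha)}\le e^3J!\,(1+\lambda/\alpha)^{-J}$.

We fix any $C_{\rm g}\ge1/2$ for which (3) holds. As in [2], one may take $C_{\rm g}=1/2$ for $K=1$ and $C_{\rm g}=1$ for Landweber iteration. Given $\kappa>0$, put

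$$E_n:=x_n^\delta-x^\dagger,\qquad\mathcal E(n):=\kappa C_{\rm g}\alpha_n^{-1/2}.$$

The following assumption will be verified in sections 3 and 4.

**Assumption 2.1** *There are constants $C_1,C_2>0$ and $p\in(0,1]$, nonincreasing radii $R_n>0$, and norms $\|\cdot\|_n\ge\|\cdot\|$ on $\mathcal X$ such that, with $a_n:=\|E_n\|_n$, the following hold.*

- *We have $a_0\le C_1\varrho\Lambda(\alpha_0)$. For all $n$, $p\Lambda(\alpha_n)\le\Lambda(\alpha_{n+1})$ and $\Lambda(\alpha_n)\le C_2R_n$.*
- *If $x_n^\delta$ is defined and $a_n\le R_n$, then $x_{n+1}^\delta$ is defined and*

$$\sqrt q\,a_{n+1}\le C_1\varrho\big(\Lambda(\alpha_n)+a_n\big)+\frac{a_n^2}{4R_n}+\frac12\mathcal E(n)\delta. \tag{4}$$

**Definition 2.1 (Lepskij stopping rule, cf. [2])** *Let $N_{\max}$ be the largest $n\in\mathbb N_0$ with $\mathcal E(n)\delta\le R_n$, or $0$ if there is none. The stopping index $n_*$ is the smallest $n\in\{0,\dots,N_{\max}\}$ such that*

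$$\|x_n^\delta-x_m^\delta\|\le2\mathcal E(m)\delta\qquad\text{for all }n<m\le N_{\max}.$$

**Theorem 2.1** *Let Assumption 2.1 hold and put $\theta:=p\sqrt q$. Fix $B\ge8C_1/\theta$ and suppose that $\varrho\le\theta/(8C_1+2BC_2)$. Define*

$$N:=\min\{n\in\mathbb N_0:B\varrho\Lambda(\alpha_n)\le\mathcal E(n)\delta\}. \tag{5}$$

*Then $x_n^\delta$ is defined for $0\le n\le N_{\max}$, and*

$$N\le N_{\max},\qquad\|E_n\|\le\mathcal E(n)\delta\quad\text{for }N\le n\le N_{\max}. \tag{6}$$

*Moreover,*

$$\|x_{n_*}^\delta-x^\dagger\|\le\frac3\theta\,\inf_{\alpha>0}\max\Big\{B\varrho\Lambda(\alpha),\frac{\kappa C_{\rm g}\delta}{\sqrt\alpha}\Big\}. \tag{7}$$

**Proof.** Write $b_n:=B\varrho\Lambda(\alpha_n)$, $d_n:=\mathcal E(n)\delta$ and $M_n:=\max\{b_n,d_n\}$. Since $d_n\to\infty$, both $N$ and $N_{\max}$ are finite. By assumption,

$$d_n=\sqrt q\,d_{n+1},\qquad pM_n\le M_{n+1},\qquad b_n\le BC_2\varrho R_n\le\theta R_n.$$

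*Step 1: $a_n\le M_n$ for $0\le n\le N_{\max}$.* We have $a_0\le b_0$. Suppose that $a_n\le M_n$ for some $n<N_{\max}$. Then $d_n\le R_n$ by monotonicity, so $a_n\le R_n$ and (4) applies. Inserting $a_n^2\le b_n^2+d_n^2\le(BC_2\varrho M_n+d_n)R_n$ gives

$$\sqrt q\,a_{n+1}\le\Big(\frac{C_1}B+C_1\varrho+\frac{BC_2\varrho}4\Big)M_n+\frac34d_n\le\frac\theta4M_n+\frac34d_n\le\sqrt q\,M_{n+1}.$$

*Step 2: proof of (6).* If $N\ge1$, the minimality of $N$ yields

$$\theta d_N=p\,d_{N-1}<p\,b_{N-1}\le b_N\le\theta R_N. \tag{8}$$

Hence $N\le N_{\max}$, which is trivial for $N=0$. As $M_n=d_n$ for $n\ge N$, step 1 gives (6).

*Step 3: proof of (7).* This is the standard balancing argument. By (6), $\|x_N^\delta-x_m^\delta\|\le d_N+d_m\le2d_m$ for $N<m\le N_{\max}$, so $n_*\le N$. If $N\ge1$, the definition of $n_*$ and (8) give

$$\|E_{n_*}\|\le\|x_{n_*}^\delta-x_N^\delta\|+\|E_N\|\le3d_N\le3b_N/\theta.$$

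If $N=0$, then $\|E_{n_*}\|\le a_0\le b_0\le3b_N/\theta$ as well. Finally, $b_N\le B\varrho\Lambda(\alpha)$ for $\alpha\ge\alpha_N$, and $b_N\le d_N\le\kappa C_{\rm g}\delta/\sqrt\alpha$ for $\alpha\le\alpha_N$. ∎

To derive (4) we consider one step at a time and abbreviate $\alpha=\alpha_n$ and $A=A_n$. Substituting $x_n^\delta-x_0=E_n-E_0$ in (1) gives

$$E_{n+1}=r_\alpha(A^*A)E_0+g_\alpha(A^*A)A^*z,\qquad z:=y^\delta-F(x_n^\delta)+AE_n. \tag{9}$$

We will use the contractions $S_A:=(I+A^*A/\alpha)^{-1}$ and $S_T:=(I+T^*T/\alpha)^{-1}$.

## 3. Hölder source conditions with $\mu\ge\frac12$

Here we assume that, for some $L>0$,

$$\|F'[x]-F'[\bar x]\|\le L\|x-\bar x\|\qquad\text{for }x,\bar x\in B_R(x^\dagger). \tag{10}$$

After decreasing $R$ we have $LR\le1-C_{\rm s}$. Then $\|F'[x]\|\le1$ on the ball, so (3) is applicable.

**Lemma 3.1** *Assume (10), and (2) with $\Lambda(t)=t^\mu$, $1/2\le\mu\le\mu_0$. Put $J:=\lceil\mu\rceil$. If $\|E_n\|\le R$, then*

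$$\|E_{n+1}\|\le C_{\rm r}\varrho\Big(\alpha_n^\mu+\frac54JL\|E_n\|\Big)+\frac{C_{\rm g}}{\sqrt{\alpha_n}}\Big(\delta+\frac L2\|E_n\|^2\Big).$$

**Proof.** By (10), $\|z\|\le\delta+\frac L2\|E_n\|^2$. Together with (3) this bounds the second term in (9). For the first term, (3) gives

$$\|r_\alpha(A^*A)E_0\|\le C_{\rm r}\|S_A^JE_0\|\le C_{\rm r}\big(\|S_T^JE_0\|+\|(S_A^J-S_T^J)E_0\|\big).$$

Here $\|S_T^JE_0\|\le\varrho\alpha^\mu$, because $\mu\le J$.

The difference is handled by a standard resolvent computation (cf. [6, (2.12)]). With $|T|:=(T^*T)^{1/2}$ we have

$$S_A-S_T=\alpha^{-1}S_A\big[(T-A)^*T+A^*(T-A)\big]S_T.$$

The norm of $TS_T|T|$ is at most $\alpha$, and the norms of $S_AA^*$ and $S_T|T|$ are at most $\sqrt\alpha/2$. Hence

$$\big\|(S_A-S_T)|T|\big\|\le\tfrac54\|A-T\|\le\tfrac54L\|E_n\|.$$

Since $\mu\ge1/2$ and $\|T\|\le1$, we can write $E_0=|T|v$ with $\|v\|\le\varrho$. As $S_T$ commutes with $|T|$,

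$$\|(S_A^J-S_T^J)E_0\|=\Big\|\sum_{j=0}^{J-1}S_A^j(S_A-S_T)|T|\,S_T^{J-1-j}v\Big\|\le\frac54JL\varrho\|E_n\|.\qquad∎$$

**Theorem 3.2** *Consider (1) with iterated Tikhonov regularization or Landweber iteration. Assume (10) with $LR\le1-C_{\rm s}$, and (2) with $\Lambda(t)=t^\mu$, $1/2\le\mu\le\mu_0$. Let the stopping rule use*

$$\mathcal E(n)=4C_{\rm g}\alpha_n^{-1/2},\qquad N_{\max}=\max\big(\{0\}\cup\{n\in\mathbb N_0:\alpha_n\ge8LC_{\rm g}^2\delta\}\big). \tag{11}$$

*There are constants $B,C,\varrho_0>0$, depending only on the linear method and on $\mu,q,\alpha_0,L,R$, with the following property. If $\varrho\le\varrho_0$ and $\delta\le LR^2/2$, then the iterates are defined up to $N_{\max}$, (6) holds with $N$ given by (5), and*

$$\|x_{n_*}^\delta-x^\dagger\|\le C\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}. \tag{12}$$

**Proof.** Take $\kappa=4$, $\|\cdot\|_n=\|\cdot\|$, $p=q^\mu$ and

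$$R_n:=\min\Big\{R,\frac{\sqrt{\alpha_n}}{2LC_{\rm g}}\Big\},\qquad C_1:=\max\Big\{C_{\rm r},\frac54C_{\rm r}JL,\alpha_0^{-\mu}\Big\}.$$

The constant $C_2:=\sup_n\alpha_n^\mu/R_n$ is finite because $\mu\ge1/2$. Since $\|E_0\|\le\varrho$, Lemma 3.1 shows that Assumption 2.1 holds.

The inequality $\mathcal E(n)\delta\le\sqrt{\alpha_n}/(2LC_{\rm g})$ is equivalent to $\alpha_n\ge8LC_{\rm g}^2\delta$, and it implies $(\mathcal E(n)\delta)^2\le2\delta/L\le R^2$. So (11) agrees with Definition 2.1. Apply Theorem 2.1 and choose $\alpha=(\delta/\varrho)^{2/(2\mu+1)}$ in (7). ∎

## 4. Weak source conditions

For weak source conditions, [2] assumes that for $x,\bar x\in B_R(x^\dagger)$ there are bounded linear operators $P=P(\bar x,x)$ and $Q=Q(\bar x,x)$ with

$$F'[\bar x]=PF'[x]+Q,\qquad\|I-P\|\le\gamma_R\|\bar x-x\|,\qquad\|Q\|\le\gamma_Q\|T(\bar x-x)\|.$$

We need only the following consequence, obtained with $x=x^\dagger$ and $\gamma:=\max\{\gamma_R,\gamma_Q\}$:

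$$\|(F'[x^\dagger+e]-T)h\|\le\gamma\big(\|e\|\,\|Th\|+\|Te\|\,\|h\|\big),\qquad\|e\|\le R,\ h\in\mathcal X. \tag{13}$$

We suppose that $\gamma$ or $R$ is so small that

$$\gamma R\le\min\Big\{\frac1{28C_{\rm g}},\frac{1-C_{\rm s}}2\Big\}. \tag{14}$$

In particular, $\gamma R\le1/3$, and $\|F'[x]\|\le C_{\rm s}+2\gamma R\le1$ on the ball.

Of $\Lambda$ we require that, for some $C_\Lambda\ge1$,

$$\Lambda(\lambda)\le C_\Lambda(1+\lambda/\alpha)^{1/2}\Lambda(\alpha)\qquad\text{for all }\lambda\ge0,\ \alpha>0. \tag{15}$$

This is clear for $\Lambda(t)=t^\mu$ with $\mu\le1/2$. In the logarithmic case, put $\ell_0:=-\ln C_{\rm s}^2>0$ and $\ell(t):=\max\{-\ln t,\ell_0\}$. For $\lambda>0$ we have $\ell(\alpha)\le\ell(\lambda)+\ln(1+\lambda/\alpha)$. Thus $\Lambda(\lambda)/\Lambda(\alpha)\le(1+\ell_0^{-1}\ln(1+\lambda/\alpha))^\mu$, which gives (15) for every $\mu>0$.

We measure the error in the norms

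$$\|h\|_n:=\big(\|h\|^2+\alpha_n^{-1}\|Th\|^2\big)^{1/2}.$$

**Lemma 4.1** *Assume (2) and (13)–(15), and take $J=1$ in (3). If $a_n=\|E_n\|_n\le R$, then*

$$\|E_{n+1}\|_n\le\frac94C_{\rm r}C_\Lambda\varrho\Lambda(\alpha_n)+7C_{\rm g}\gamma a_n^2+\frac72C_{\rm g}\frac\delta{\sqrt{\alpha_n}}.$$

**Proof.** Besides $\|h\|_n=\|S_T^{-1/2}h\|$ we use

$$\|h\|_A:=\|S_A^{-1/2}h\|=\big(\|h\|^2+\alpha^{-1}\|Ah\|^2\big)^{1/2}.$$

By the Cauchy–Schwarz inequality in $\mathbb R^2$, condition (13) implies

$$\|(F'[x^\dagger+tE_n]-T)h\|\le\gamma\sqrt\alpha\,a_n\|h\|_n,\qquad0\le t\le1. \tag{16}$$

Taking $t=1$ gives $\|h\|_n\le\|h\|_A+\gamma a_n\|h\|_n$. Since $\gamma a_n\le1/3$, we get

$$\|h\|_n\le\tfrac32\|h\|_A. \tag{17}$$

It therefore suffices to estimate the two terms of (9) in the norm $\|\cdot\|_A$.

For the first term let $v:=S_AE_0$. By (2), (15) and (17),

$$\|v\|_A^2=\langle E_0,v\rangle\le\|S_T^{1/2}E_0\|\,\|v\|_n\le\tfrac32C_\Lambda\varrho\Lambda(\alpha)\|v\|_A.$$

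Hence (3) yields

$$\|r_\alpha(A^*A)E_0\|_A\le C_{\rm r}\|v\|_A\le\tfrac32C_{\rm r}C_\Lambda\varrho\Lambda(\alpha).$$

For the second term write

$$z=(y^\delta-y)+(A-T)E_n-\big(F(x_n^\delta)-y-TE_n\big).$$

By (16) and the mean value inequality, $\|z\|\le\delta+2\gamma\sqrt\alpha\,a_n^2$. By (3), $\|g_\alpha(A^*A)A^*\|\le C_{\rm g}/\sqrt\alpha$ and $\|Ag_\alpha(A^*A)A^*\|\le1\le2C_{\rm g}$. Hence

$$\|g_\alpha(A^*A)A^*z\|_A\le\sqrt5\,C_{\rm g}\Big(\frac\delta{\sqrt\alpha}+2\gamma a_n^2\Big).$$

Add the two estimates, and use (17) and $\frac32\sqrt5<\frac72$. ∎

**Theorem 4.2** *Consider (1) with iterated Tikhonov regularization or Landweber iteration. Assume (2) and (13)–(15). Let the stopping rule use*

$$\mathcal E(n)=7C_{\rm g}\alpha_n^{-1/2},\qquad N_{\max}=\max\big(\{0\}\cup\{n\in\mathbb N_0:\alpha_n\ge(7C_{\rm g}\delta/R)^2\}\big). \tag{18}$$

*There are constants $B,C,\varrho_0>0$, depending only on the linear method and on $\Lambda,q,\alpha_0,R$, with the following property. If $\varrho\le\varrho_0$, then the iterates are defined up to $N_{\max}$, and (6) and (7) hold with $N$ given by (5). In particular, (12) holds for Hölder source conditions with $0<\mu\le1/2$. For logarithmic source conditions with $\mu>0$, and $\delta<\varrho$,*

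$$\|x_{n_*}^\delta-x^\dagger\|\le C\varrho\Big(-\ln\frac\delta\varrho\Big)^{-\mu}. \tag{19}$$

**Proof.** Take $\kappa=7$, $R_n=R$ and $C_2=\Lambda(\alpha_0)/R$. By (15) we may take $p=C_\Lambda^{-1}(1+1/q)^{-1/2}$. We have

$$\sqrt q\,\|\cdot\|_{n+1}\le\|\cdot\|_n,\qquad7C_{\rm g}\gamma\le\frac1{4R},\qquad a_0\le(1+1/\alpha_0)^{1/2}\Lambda(1)\varrho.$$

Thus Lemma 4.1 gives Assumption 2.1 with

$$C_1:=\max\Big\{\frac94C_{\rm r}C_\Lambda,\ (1+1/\alpha_0)^{1/2}\frac{\Lambda(1)}{\Lambda(\alpha_0)}\Big\},$$

and Theorem 2.1 applies. For (12) choose $\alpha=(\delta/\varrho)^{2/(2\mu+1)}$ in (7). For (19) choose $\alpha=\delta/\varrho\in(0,1)$. Then $\Lambda(\alpha)\le(-\ln\alpha)^{-\mu}$ and $\delta/\sqrt\alpha=\varrho\sqrt\alpha$, and $\sqrt\alpha\,(-\ln\alpha)^\mu$ is bounded on $(0,1)$. ∎

## 5. Discussion

Theorems 3.2 and 4.2 recover the theorems with the same numbers in [2], for the same methods and ranges of $\mu$ and with the same functions $\mathcal E$. This includes the intermediate assertion (6), which is Assumption 2.1 of [2]. No smallness of $L$ or $1/\alpha_0$ is needed. The indices correspond as follows.

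- **The maximal index.** The index (11) is exactly that of [2, (16)]. Up to rounding, the index in [2, Theorem 4.2] is (18) with $R=q\min\{q,C_{\rm g}/(2C_{12})\}$. Here $C_{12}$ is an unspecified constant in an upper bound quoted there, and it may be enlarged. We take it large enough that $B_R(x^\dagger)$ lies in the set where the nonlinearity condition holds. Condition (14) is then the smallness of $\gamma_R$ and $\gamma_Q$ required in [2].

- **The auxiliary index.** The index $N$ enters neither the stopping rule nor the rates. Up to a shift by at most one, the indices used in the proofs of [2], equations (16) and (28) there, have the form (5), with $B$ a multiple of unspecified constants.

- **A constant in [2, (24)].** That formula, unlike [2, (28)], is printed without the factor $B$. We follow (28), because the factor cannot be dropped in general. Indeed, let $F=T$ be linear, $K=1$, $C_{\rm g}=1/2$, $\Lambda(t)=t^\mu$ and $\varrho\alpha_{N-1}^{\mu+1/2}=7C_{\rm g}\delta$, so that $N$ satisfies [2, (24)]. Let $w/\varrho$ and $(y^\delta-y)/\delta$ be a pair of unit singular vectors for the singular value $\sqrt{\alpha_{N-1}}/7$. Then (9) gives
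$$\|E_N\|=\sqrt q\,\frac{49^{1-\mu}+2}{50}\,\mathcal E(N)\delta,$$
which exceeds $\mathcal E(N)\delta$ for $q$ near $1$ and $\mu$ near $0$. The convergence rates are not affected.
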